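# Contexts of $N$ Commuting Observables on $O(\log N)$ Qubits Reach Contextuality Number $2^N/\mathrm{poly}(N)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong $k$-contextuality was introduced to certify that a classical generative model needs many latent states. We ask how large this certificate can be for data produced by finitely many $\pm1$-valued projective measurements in dimension $d$, when each context consists of at most $N$ commuting observables. For $N^6\le d\le\mathrm{poly}(N)$, we prove that the largest contextuality number is $2^N$ up to polynomial factors. Dimension $N^{4+\delta}$ already gives $2^{N-o(N)}$, while dimension $N^{2-\delta}$ allows only $2^{o(N)}$. Our examples are explicit and state independent. In dimension $O(N^6)$, under a natural distribution on their contexts, no value assignment beats a random one by more than a polynomial factor. A hidden Markov model that reproduces $N+1$ of these measurements, one of them a repeat, to total variation distance $\varepsilon<1/2$ needs $(1-h(\varepsilon))N-O(\log N)$ bits of memory, where $h$ is the binary entropy. A quantum model needs $6\log_2N+O(1)$ qubits.

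**Index Terms:** contextuality, Kochen–Specker sets, hidden Markov models, quantum advantage

## I. Introduction

A measure of classical hardness can point to a large quantum advantage only if small quantum systems can make it large. We study this requirement for the *contextuality number* of Teo, Yang, Sud, Tomesh, Chong and Anschuetz [1]. An empirical model has contextuality number $k$ when $k+1$ global value assignments are needed to account for all of its contexts. Ref. [1] turns this number into a lower bound on classical memory and proposes it as an indicator of quantum advantage. Its quantum benchmark, the GHZ model, has $k=1$ at every size.

The size of the contexts sets a natural scale. A random assignment is consistent with a context of $N$ binary measurements with probability at least $2^{-N}$. We show that quantum models can leave almost no room to improve on this, using only $O(\log N)$ qubits. We work in the standard Kochen–Specker setting: there are finitely many measurements, they are projective, and those in a common context commute.

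Let $K(N,d)$ be the largest value of $k+1$ among such models with $\pm1$ outcomes, dimension at most $d$, and contexts of size at most $N$. We write $\log$ for $\log_2$.

**Theorem 1** (Largest contextuality number). *There is an absolute constant $c_0$ such that, for all $N,d\ge2$,*

$$\log K(N,d)\ \ge\ N-c_0N^3/\sqrt d-c_0\log N,\tag{1}$$

$$\log K(N,d)\ \ge\ \min\{N,d^{1/4}\}/c_0-c_0,\tag{2}$$

$$\log K(N,d)\ \le\ \min\{N,\,3\sqrt{d\ln(4N)}\}+c_0\log(Nd).\tag{3}$$

Table I summarizes these bounds. They determine the number of qubits needed for $k=2^{N-o(N)}$ to within an asymptotic factor of two.

| Qubits $\lceil\gamma\log N\rceil$ | $\log K$ |
|---|---|
| $\gamma<2$ | $o(N)$ |
| $\gamma=4$ | $\Theta(N)$ |
| $\gamma>4$ | $N\pm o(N)$ |
| $\gamma\ge6$ | $N\pm O(\log N)$ |

*Table I. The largest contextuality number for fixed $\gamma>0$ and $N\to\infty$.*

The closest earlier results concern related counts of classical explanations. The rank of contextuality of Horodecki et al. [3] is at least $k+1$. They make it arbitrarily large with general no-disturbance models on graphs. Yang [4] studies $k+1$ as a covering number and bounds it by repeating a fixed task, which gives a number of bits linear in the number of copies. That work notes that faster growth would be needed to obtain quadratic or exponential separations by this route. Eq. (2) gives $\log(k+1)=\Omega(2^{n/4})$ on $n$ qubits. We know of no earlier bound superlinear in $n$ for a finite projective model.

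Other memory separations do not bound the contextuality number. Quadratic bounds are known for sequences of stabilizer measurements [5], [6]. Larger ones hold for hypergraph-state tasks against smooth classical networks [7]. Those sequences contain noncommuting operations. Prakash [8] obtains $2^{\Omega(d)}$ classical states from orthogonality graphs of rays, and shows that this gap collapses at constant error. Sets of rays also give large violations of noncontextuality inequalities [9]. However, if the contexts are orthonormal bases and the state has full rank, marking each ray with probability $1/d$ is consistent with each context with probability at least $1/e$. Finally, exponential separations at constant error are known from the hidden matching problem [10], [11].

Our construction builds on hidden matching. The obstacle is that the measurements for different matchings usually do not commute. Translations of $\mathbb F_2^j$ do commute, but they form a small and highly structured family of matchings. We show that such a family is still hard when a few edges are erased at random. Random erasure would again destroy commutation, so we imitate it by leaving one whole orbit of the translation group idle.

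Sec. II fixes definitions and tools. Sec. III constructs the models and proves (1) and (2), and Sec. IV proves (3). Sec. V gives the memory bound at constant error.

## II. Background

### A. Hidden Markov models

As in [1], a hidden Markov model (HMM) reads tokens one at a time. In latent state $\lambda$, on token $x$, it emits $o$ with probability $q(o\mid\lambda,x)$. It then draws its next state from a distribution depending on $(\lambda,x,o)$. A model with $L$ latent states uses $\log L$ bits of memory.

### B. The contextuality framework

An empirical model [2] consists of a finite token set $X$, a cover $\mathcal M$ of $X$ by contexts, and distributions $e_C$ on $\{\pm1\}^C$ for $C\in\mathcal M$. The marginals of these distributions must agree on overlaps. An *assignment* is any function $f:X\to\{\pm1\}$. It *satisfies* $C$ if $f|_C\in\operatorname{supp}e_C$.

The model is strongly $k$-contextual [1] if every partition of $\mathcal M$ into $k$ parts has a part whose supports admit no common global distribution. As in [2] and the appendix of [1], a global distribution is a distribution over assignments. Such a distribution exists exactly when a single assignment satisfies the whole part. The contextuality number $k$ is therefore given by

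$$k+1=\min\{|\mathcal F|:\text{ every }C\in\mathcal M\text{ is satisfied by some }f\in\mathcal F\}.\tag{4}$$

We call a model *projective of dimension $d$* if each token $x$ is a Hermitian operator $T_x$ on $\mathbb C^d$ with $T_x^2=I$, the tokens in each context commute, and for some state $\rho$,

$$e_C(o)=\operatorname{Tr}\Big[\rho\prod_{x\in C}\frac{I+o_xT_x}{2}\Big].$$

A quantum memory of dimension $d$ generates such a model exactly by measuring each token as it arrives. The tokens of a context may come in any order, and a repeated token repeats its outcome.

### C. Two entropy tools

Entropy $H$ and relative entropy $D$ are in nats, and $U$ denotes the uniform distribution on the relevant set. Pinsker's inequality bounds total variation distance by $\sqrt{D/2}$. We use two further known inequalities, which are derived in the Appendix for completeness.

**Fact A** (Level-two inequality [12]). *If $\sigma$ is uniform on a subset of $\{\pm1\}^n$ of density $e^{-\tau}$, then*

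$$\sum_{u<v}\big(\mathbb E\,\sigma_u\sigma_v\big)^2\le e^2(\tau+1)^2.$$

**Fact B** (Entropy of a partition [13], [14]). *For any random ordered partition $(B_1,\dots,B_m)$ of a finite set into $m$ parts of equal size,*

$$\sum_{c=1}^mD(B_c\,\|\,U)\le2\,D\big((B_1,\dots,B_m)\,\|\,U\big).$$

## III. Strong $k$-contextuality of idle-block models

### A. Definition

Fix integers $N,m\ge2$. Let $r=2^j$ be the least power of two with $r\ge2^{15}N^2m$, and set

$$\Gamma=\mathbb F_2^j,\qquad V=[m]\times\Gamma,\qquad d=mr<2^{16}N^2m^2.$$

We call the sets $\{c\}\times\Gamma$ *blocks*. A *frame* is a pair $\omega=(\pi,\sigma)$, where $\pi:V\to[d]$ is a bijection and $\sigma\in\{\pm1\}^V$. It defines an orthonormal basis $|v\rangle_\omega=\sigma_v|\pi(v)\rangle$ of $\mathbb C^d$.

A *query* is a triple $\alpha=(a,b,s)$ with $a\in\Gamma\setminus\{0\}$, $b\in[m]$ and $s\in\{\pm1\}$. Define

$$T(\omega,\alpha)\,|c,z\rangle_\omega=\begin{cases}s\,|c,z+a\rangle_\omega,&c\ne b,\\ |c,z\rangle_\omega,&c=b.\end{cases}\tag{5}$$

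This is a symmetric signed permutation matrix, so it is a $\pm1$-valued observable. Block $b$ is *idle*. On each other block the operator is, up to sign, a stabilizer of a hypergraph state, the type of state used in [7].

The token set $X$ is the set of all *matrices* $T(\omega,\alpha)$. A token does not record which frame and query produced it. The contexts are the sets

$$\{T_1,\dots,T_N\},\qquad T_i=T(\omega,\alpha_i),$$

over all frames $\omega$ and queries $\alpha_1,\dots,\alpha_N$. A *random context* is obtained by choosing these independently and uniformly.

For a fixed frame, all the operators (5) have the common eigenbasis

$$r^{-1/2}\sum_{z\in\Gamma}\chi(z)|c,z\rangle_\omega,$$

where $c\in[m]$ and $\chi$ is a character of $\Gamma$. The eigenvalues are

$$o_{c,\chi}(a,b,s)=\begin{cases}s\chi(a),&c\ne b,\\1,&c=b.\end{cases}\tag{6}$$

Thus the tokens in a context commute, and every state $\rho$ defines a projective model. We call a string $o\in\{\pm1\}^N$ *allowed* if it is a string of joint eigenvalues of $T_1,\dots,T_N$. Equivalently, $o_i=o_{c,\chi}(\alpha_i)$ for all $i$, for one of the $d$ pairs $(c,\chi)$. Only allowed strings occur, whatever the state.

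### B. Proof of the lower bound

For $N$ independent fair signs, the moment generating function of the sum is $\cosh^N\theta$. We show that the agreement between any assignment and the best allowed string obeys nearly the same bound.

**Theorem 2** (Assignments barely beat coin flips). *Let $R=3d\,e^{5N^2/m}$. For every $f:X\to[-1,1]$ and $\theta\ge0$, a random context satisfies*

$$\mathbb E\max_{o\text{ allowed}}\exp\Big(\theta\sum_{i=1}^No_if(T_i)\Big)\le R\cosh^N\theta.\tag{7}$$

*Consequently, for every state $\rho$, each assignment satisfies a random context with probability at most $R\,2^{-N}$, and*

$$k+1\ge 2^N/R.\tag{8}$$

*In particular, $m=N^2$ gives $d<2^{16}N^6$ and $k+1\ge2^N/(446\,d)$.*

Intuitively, a successful assignment must predict the sign $s$ from the matrix $T(\omega,\alpha)$ on a large set of frames. Knowing that the frame lies in a large set says little about which edges of the matching form a typical block. The idle block therefore looks like randomly erased edges. After such an erasure, the remaining signs look uniform for most $a$, and so they say little about $s$.

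For the next three lemmas, let $A$ be a nonempty set containing a fraction $e^{-t}$ of all frames, and let $\omega$ be uniform on $A$.

Let $M_a$ be the perfect matching of $V$ that pairs $(c,z)$ with $(c,z+a)$. It has $mw$ edges, where $w=r/2$. The matchings $M_a$ for different $a$ share no edge. Write $y_{uv}=\sigma_u\sigma_v$.

Let $B^*$ be a uniformly random set of $w$ edges of $M_a$, independent of $\omega$. Let $T^*_{a,s}$ be the operator that maps $|u\rangle_\omega\mapsto s|v\rangle_\omega$ and $|v\rangle_\omega\mapsto s|u\rangle_\omega$ for each $uv\in M_a\setminus B^*$, and fixes the other basis vectors.

**Lemma 1** (An idle block imitates random erasure). *Fix $a$ and $s$, and let $b$ be uniform on $[m]$. The laws of $T(\omega,(a,b,s))$ and $T^*_{a,s}$ are within total variation distance $\sqrt{t/m}$.*

*Proof.* Let $Y$ be the signed perfect matching of $[d]$ that has an edge $\{\pi(u),\pi(v)\}$ with sign $sy_{uv}$ for each $uv\in M_a$. Let $B_c$ be the set of edges of $Y$ that come from block $c$.

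Every signed perfect matching, together with every ordered partition of its edges into $m$ parts of size $w$, arises from exactly $(w!\,2^w)^m2^{d/2}$ frames. So a uniformly random frame would make $(Y,B_1,\dots,B_m)$ uniform. Since $D(\omega\|U)=t$, data processing and the chain rule give

$$\mathbb E_Y\,D\big((B_1,\dots,B_m)\mid Y\ \big\|\ U\big)\le t.$$

Applying Fact B for each value of $Y$ yields

$$\frac1m\sum_{c=1}^m\mathbb E_Y\,D\big(B_c\mid Y\ \big\|\ U\big)\le\frac{2t}m.$$

Given $Y$, the edge set $\pi(B^*)$ is uniform. By Pinsker's and Jensen's inequalities, $(Y,B_b)$ and $(Y,\pi(B^*))$ are within distance $\sqrt{t/m}$.

The two operators are the same function of these pairs: take the signed adjacency matrix of $Y$, remove the marked edges, and put $1$ on the diagonal at their endpoints. Applying a function cannot increase the distance. ∎

**Lemma 2** (Erasure makes the remaining signs uniform). *Let $\eta_a$ be the total variation distance between*

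$$\big(\pi,\ B^*,\ (y_{uv})_{uv\in M_a\setminus B^*}\big)$$

*and the same triple with the $y_{uv}$ replaced by independent fair signs. For uniform $a\ne0$,*

$$\mathbb E_a\,\eta_a\le20(t+1)\sqrt{m/r}.$$

*Proof.* We first reveal vertices rather than edges, because this can be done without reference to $a$.

*Step 1: conditional correlations.* For a fixed $S\subseteq V$ and distinct $u,v\notin S$, put

$$\beta_{uv}(S)=\mathbb E[\sigma_u\sigma_v\mid\pi,\sigma_S].$$

Given $(\pi,\sigma_S)$, the other signs are uniform on a subset of $\{\pm1\}^{V\setminus S}$. Write its density as $e^{-\tau}$, so that $\tau$ is a random variable.

For $x\ge0$, the frames of $A$ with $\tau>t+x$ make up at most a fraction $e^{-t-x}$ of all frames. Hence $\Pr[\tau>t+x]\le e^{-x}$. Comparison with an exponential random variable gives

$$\mathbb E(\tau+1)^2\le(t+2)^2+1\le5(t+1)^2.$$

By Fact A, for every $S$,

$$\sum_{\{u,v\}\subseteq V\setminus S}\mathbb E\,\beta_{uv}(S)^2\le5e^2(t+1)^2.\tag{9}$$

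*Step 2: independent erasures.* For $F\subseteq M_a$, let

$$\Delta(F)=|F|\ln2-H(y_F\mid\pi).$$

Now let $S$ contain each vertex independently with probability $p<1$, independently of $\omega$. Let $F_a$ be the set of edges of $M_a$ inside $S$, and put $\Psi_a(p)=\mathbb E\,\Delta(F_a)$. The edges belong to $F_a$ independently, each with probability $p^2$. Therefore $\Psi_a(0)=0$ and

$$\Psi_a'(p)=2p\sum_{uv\in M_a}\mathbb E\big[\Delta(F_a\cup\{uv\})-\Delta(F_a\setminus\{uv\})\big].$$

Fix $S$ and $uv$, and write $S'=S\setminus\{u,v\}$. Because $M_a$ is a matching, $\sigma_{S'}$ determines $y$ on $F_a\setminus\{uv\}$. The bracket therefore equals

$$\ln2-H\big(y_{uv}\mid\pi,y_{F_a\setminus\{uv\}}\big)\le\ln2-H(y_{uv}\mid\pi,\sigma_{S'})\le\mathbb E\,\beta_{uv}(S')^2.$$

The last step uses that a sign with mean $\beta$ has relative entropy at most $\beta^2$ from a fair sign.

The law of $S'$ is that of $S$ conditioned on $u,v\notin S$, an event of probability $(1-p)^2$. Each pair $uv$ lies in at most one $M_a$. Summing over $a$ and applying (9),

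$$\sum_{a\ne0}\Psi_a'(p)\le\frac2{(1-p)^2}\,\mathbb E\sum_{\{u,v\}\subseteq V\setminus S}\beta_{uv}(S)^2\le\frac{10e^2(t+1)^2}{(1-p)^2}.$$

Integrate from $0$ to $p_0=1-1/(4m)$ and divide by $r-1\ge r/2$. This gives

$$\mathbb E_a\Psi_a(p_0)\le80e^2(t+1)^2\,m/r.\tag{10}$$

*Step 3: exactly $w$ erasures.* At $p=p_0$, the size of $M_a\setminus F_a$ is binomial, with mean and variance at most $w/2$. By Chebyshev's inequality it exceeds $w$ with probability at most $2/w=4/r$.

If it does not exceed $w$, let $B^*$ be a uniformly random superset of $M_a\setminus F_a$ of size $w$. Otherwise choose $B^*$ uniformly. By symmetry $B^*$ is uniform, and it is independent of $\omega$, so it has the required law. In the first case all edges outside $B^*$ lie in $F_a$.

The quantity $\Psi_a(p_0)$ is the relative entropy of $(\pi,S,y_{F_a})$ from its version with fair signs. Pinsker's inequality therefore gives

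$$\eta_a\le4/r+\sqrt{\Psi_a(p_0)/2}.$$

Average over $a$ using (10) and Jensen's inequality. Since $\sqrt{40e^2}<18$ and $4/r\le2\sqrt{m/r}$, the lemma follows. ∎

Now fix $f:X\to[-1,1]$. For every frame define

$$g(\omega)=\mathbb E_{\alpha=(a,b,s)}\big[s\,f(T(\omega,\alpha))\big].$$

**Lemma 3** (Large sets of frames have small bias). *The average of $g$ over $A$ is at most*

$$\phi(t):=2\sqrt{t/m}+40(t+1)\sqrt{m/r}.$$

*Proof.* Let $P_{a,s}$ be the law of $T(\omega,(a,b,s))$, with $\omega$ uniform on $A$ and $b$ uniform. The average in question is

$$\tfrac12\,\mathbb E_a\big[\mathbb E_{P_{a,+}}f-\mathbb E_{P_{a,-}}f\big]\le\mathbb E_a\,\mathrm{TV}(P_{a,+},P_{a,-}).$$

The matrix $T^*_{a,s}$ is determined by $\pi$, $B^*$ and the signs $sy_{uv}$ outside $B^*$. If the $y_{uv}$ are replaced by fair signs, its law no longer depends on $s$. So the laws of $T^*_{a,+}$ and $T^*_{a,-}$ are within distance $2\eta_a$. By Lemma 1,

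$$\mathrm{TV}(P_{a,+},P_{a,-})\le2\sqrt{t/m}+2\eta_a.$$

Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* From now on $\omega$ is uniform over all frames. Let $e^{-t(\omega)}$ be the fraction of frames $\omega'$ with $g(\omega')\ge g(\omega)$. Lemma 3, applied to this set of frames, gives $g(\omega)\le\phi(t(\omega))$. Also $\Pr[t(\omega)\ge x]\le e^{-x}$, so $\mathbb E\,e^{t(\omega)/2}\le2$.

Since $r\ge160^2N^2m$ and $2N\sqrt{t/m}\le t/4+4N^2/m$, we have

$$N\phi(t)+\frac{2N}m\le\frac t2+\frac14+\frac{5N^2}m.$$

Writing $g_+=\max(g,0)$, we obtain

$$\mathbb E\exp\big(Ng_+(\omega)+2N/m\big)\le2e^{1/4}e^{5N^2/m}\le3e^{5N^2/m}.\tag{11}$$

Fix $(c,\chi)$. Let $\omega^\chi$ be the frame obtained by multiplying each $\sigma_{(c',z)}$ by $\chi(z)$. It is also uniform, and (5) shows that

$$T(\omega,(a,b,s))=T(\omega^\chi,(a,b,s\chi(a))).$$

By (6), $o_{c,\chi}(\alpha)=s\chi(a)$ unless $b=c$, which has probability $1/m$. Hence, for every $\omega$,

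$$\mathbb E_\alpha\big[o_{c,\chi}(\alpha)f(T(\omega,\alpha))\big]\le g(\omega^\chi)+2/m.$$

Convexity gives $e^{\theta x}\le\cosh\theta\,(1+x\tanh\theta)$ on $[-1,1]$. It follows that

$$\mathbb E_\alpha\exp\big(\theta\,o_{c,\chi}(\alpha)f(T(\omega,\alpha))\big)\le\cosh\theta\cdot\exp\big(g_+(\omega^\chi)+2/m\big).$$

The $N$ queries are independent given $\omega$. Raise this inequality to the power $N$, average over $\omega$ using (11), and sum over the $d$ pairs $(c,\chi)$. This proves (7).

If an assignment $f$ satisfies the context, the maximum in (7) equals $e^{\theta N}$. The probability of this event is thus at most $R(e^{-\theta}\cosh\theta)^N$, which tends to $R\,2^{-N}$ as $\theta\to\infty$. A union bound in (4) gives (8). ∎

*Proof of (1) and (2).* Here $d$ denotes the dimension bound in Theorem 1.

If $d<2^{18}N^2$, then (1) is trivial for $c_0\ge512$. Otherwise take

$$m=\min\{N^2,\lfloor\sqrt d/(256N)\rfloor\}\ge2.$$

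The resulting model has dimension at most $\min\{d,2^{16}N^6\}$, and $\log R=O(N^3/\sqrt d+\log N)$. Now (8) gives (1).

For (2), let $N'=\lfloor\min\{N,d^{1/4}/128\}\rfloor$. The claim is trivial if $N'<2$. Otherwise use context size $N'$ and $m=20N'$. The dimension is below $2^{25}N'^4\le d$, and (8) gives

$$\log(k+1)\ge\big(1-\tfrac14\log e\big)N'-O(\log N')\ge N'/2-O(1).\qquad∎$$

## IV. Methods for covering the contexts

We now prove (3) by exhibiting small families of assignments. Neither bound depends on the number of tokens or contexts.

**Lemma 4** (Two covers). *A finite projective model of dimension $d$, with contexts of size at most $N$, has*

$$k+1\le\mathrm{poly}(N,d)\cdot\min\big\{2^N,\ e^{2\sqrt{d\ln(4N)}}\big\}.$$

We round each observable to a net and then assign values to the net points at random. The first method uses coin flips. The second compares each observable with a random vector. That idea comes from Raz's protocol for the vector-in-subspace problem [15] and from Gosset and Smolin's compressed descriptions of states [16].

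*Proof.* For each context $C$, choose $o\in\operatorname{supp}e_C$ and a unit vector $\psi$ with $T_x\psi=o_x\psi$ for all $x\in C$. Set

$$\ell=\ln(4N),\qquad u=2\sqrt{d\ell}+4\ell,\qquad\eta=1/(5d+u+3).$$

The Hermitian contractions form the unit ball of a real normed space of dimension $d^2$. They therefore have an $\eta$-net $\mathcal N$ in operator norm with $|\mathcal N|\le(3/\eta)^{d^2}$. Round each $T_x$ to a point $\tilde T_x\in\mathcal N$.

Call $\{(\tilde T_x,o_x):x\in C\}$ the *pattern* of $C$. There are at most $P=(2|\mathcal N|)^N$ patterns, and $\ln P\le\mathrm{poly}(N,d)$.

Suppose a random function $F:\mathcal N\to\{\pm1\}$ matches each context's pattern with probability at least $p$. By a union bound, some $\lfloor p^{-1}\ln P\rfloor+1$ such functions together match all these patterns. The assignments $x\mapsto F(\tilde T_x)$ then cover $\mathcal M$, so $k\le p^{-1}\ln P$. We give two choices of $F$.

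*1) Independent signs.* If $x,x'\in C$ and $o_x\ne o_{x'}$, then $\|T_x-T_{x'}\|\ge2$, so $\tilde T_x\ne\tilde T_{x'}$. A pattern thus prescribes consistent values at no more than $N$ net points. A uniformly random $F$ achieves $p=2^{-N}$.

*2) Gaussian thresholds.* Let $\zeta$ be a standard complex Gaussian vector, and put

$$F(T)=\operatorname{sign}(\zeta^\dagger T\zeta-\operatorname{Tr}T),\qquad\operatorname{sign}0=1.$$

Write $\zeta=\zeta_0\psi+\zeta'$ with $\zeta'\perp\psi$. For $x\in C$, diagonalizing $o_xT_x$ on $\psi^\perp$ gives

$$o_x(\zeta^\dagger T_x\zeta-\operatorname{Tr}T_x)=|\zeta_0|^2-1+Z_x,\qquad Z_x=\sum_{i=1}^{d-1}\mu_i(\xi_i-1).\tag{12}$$

Here $|\mu_i|\le1$, and the $\xi_i$ are independent exponential variables of mean one, determined by $\zeta'$.

Since $y-\ln(1+y)\le y^2$ for $|y|\le1/2$, we have $\mathbb E\,e^{-\kappa Z_x}\le e^{d\kappa^2}$ for $0\le\kappa\le1/2$. Taking $\kappa=\min\{\sqrt{\ell/d},1/2\}$ gives

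$$\Pr[Z_x\le-u]\le e^{d\kappa^2-\kappa u}\le e^{-\ell}=\frac1{4N}.$$

Markov's inequality gives $\Pr[\|\zeta'\|^2>4d]\le1/4$. So with probability at least $1/2$, both $\|\zeta'\|^2\le4d$ and $Z_x>-u$ for all $x\in C$. Independently, $|\zeta_0|^2\in[u+2,u+3]$ with probability at least $e^{-u-3}$.

When these events hold, (12) exceeds $1$ for every $x\in C$. Replacing $T_x$ by $\tilde T_x$ changes it by at most $\eta(\|\zeta\|^2+d)\le1$, so $F$ matches the pattern. We may therefore take

$$p^{-1}=2e^{u+3}=2e^3(4N)^4e^{2\sqrt{d\ell}}.\qquad∎$$

Since $2/\ln2<3$, Lemma 4 gives (3) and completes the proof of Theorem 1.

## V. Strong $k$-contextuality in a learning problem

The memory bound of [1] concerns models that never produce a forbidden outcome. For idle-block models, Eq. (7) also controls models that are often wrong.

Consider the following translation task. Draw a random context and an independent uniform index $J\in[N]$. The input sequence is

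$$T_1,\dots,T_N,\ T_J.$$

An output $(o_1,\dots,o_{N+1})$ is *correct* if $(o_1,\dots,o_N)$ is allowed and $o_{N+1}=o_J$. Measuring the tokens on a $d$-dimensional memory always gives a correct output.

**Corollary** (Memory at constant error). *If an HMM with $L$ latent states is correct with probability at least $1-\varepsilon$, where $0\le\varepsilon\le1/2$, then*

$$\log L\ge(1-h(\varepsilon))N-\log R,$$

*where $h$ is the binary entropy in bits. For $m=N^2$ the bound is $(1-h(\varepsilon))N-6\log N-O(1)$, while the quantum model uses at most $6\log N+O(1)$ qubits.*

*Proof.* Let $f_\lambda(T)=\sum_oo\,q(o\mid\lambda,T)$ be the mean output in state $\lambda$, and define

$$W=\max_\lambda\ \max_{o\text{ allowed}}\ \frac1N\sum_{i=1}^No_if_\lambda(T_i)\in[-1,1].$$

Condition on the first $N$ tokens, the first $N$ outputs and the resulting latent state. The probability of a correct output is then at most $(1+W)/2$. Hence $\mathbb EW\ge1-2\varepsilon$. By Jensen's inequality and (7), for every $\theta\ge0$,

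$$e^{\theta N(1-2\varepsilon)}\le\mathbb E\,e^{\theta NW}\le LR\cosh^N\theta.$$

The claim follows from

$$\sup_{\theta\ge0}\big[\theta(1-2\varepsilon)-\ln\cosh\theta\big]=(1-h(\varepsilon))\ln2.\qquad∎$$

The corollary applies in particular to any HMM whose output is within total variation distance $\varepsilon$ of the quantum output, on average over the inputs. The rate $1-h(\varepsilon)$ is that of a classical random access code for $N$ unconstrained bits [17]. Yet for $m=N^2$ each context has only $O(N^6)$ allowed strings.

## VI. Discussion

For contexts of at most $N$ commuting binary observables, in polynomial dimension at least $N^6$, we determined the largest contextuality number up to polynomial factors. The certificate of [1] can therefore witness an exponential gap between bits and qubits in a finite Kochen–Specker scenario. Theorem 2 is also a state-independent noncontextuality inequality. With $m=N^2$, quantum theory gives an allowed string with certainty, while every noncontextual model does so with probability $O(N^6\,2^{-N})$.

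We did not determine the least dimension at which $k=2^{N-o(N)}$ becomes possible. It lies between $N^{2-o(1)}$ and $N^{4+o(1)}$. In our proof, Lemma 1 needs somewhat more than $N$ blocks, and Lemma 2 then needs blocks of size about $N^2m$. We also leave open whether finite projective models with contexts of unrestricted size can reach $k=2^{\Omega(d)}$. By (3), such contexts would have to contain exponentially many binary observables.

The separation concerns the memory carried between tokens. Each token has a description of $O(d\log d)$ bits, which is polynomial in $N$ for our choices of $m$ but exponential in the number of qubits. We make no claim about training these models, or about realizing them in the basis-enhanced architecture used in the experiments of [1].

## Appendix

### A. Derivation of Fact A

The Bonami–Beckner inequality, as used in [11], [12], states that for $F:\{\pm1\}^n\to\mathbb R$ and $0\le\kappa\le1$,

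$$\sum_S\kappa^{|S|}\hat F(S)^2\le\big(\mathbb E|F|^{1+\kappa}\big)^{2/(1+\kappa)}.$$

Let $F$ be $e^\tau$ times the indicator of the subset. Then $\hat F(\{u,v\})=\mathbb E\,\sigma_u\sigma_v$, and the right side equals $e^{2\kappa\tau/(1+\kappa)}\le e^{2\kappa\tau}$. Keep the terms with $|S|=2$ and take $\kappa=1/(\tau+1)$. ∎

### B. Derivation of Fact B

We follow the semigroup argument of [13], [14]. Let $F_c$ be the density of $B_c$ with respect to the uniform distribution, regarded as a function on ordered partitions. We first show that $\mathbb E_U\prod_c\sqrt{F_c}\le1$.

Define $\mathcal LF=\sum_\nu(F\circ\nu-F)$, where $\nu$ ranges over transpositions of the ground set. The function $F_{c,s}=e^{s\mathcal L}F_c$ depends only on the $c$th part. It is positive for $s>0$ and tends to $1$ as $s\to\infty$. For $Q(s)=\mathbb E_U\prod_c\sqrt{F_{c,s}}$ and $s>0$,

$$Q'(s)=\frac12\sum_\nu\mathbb E_U\Big[\prod_c\sqrt{F_{c,s}}\ \sum_c\frac{F_{c,s}\circ\nu-F_{c,s}}{F_{c,s}}\Big].$$

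A transposition within one part contributes zero. Suppose $\nu$ exchanges elements of parts $c$ and $c'$, and pair the partition with its image under $\nu$. Let $x,y$ be the values of $\sqrt{F_{c,s}}$ and $\sqrt{F_{c',s}}$ on the first partition, and $x',y'$ their values on the second. The other factors agree on the two partitions. The pair contributes a positive multiple of

$$\Big(\frac{x'^2y}x+\frac{y'^2x}y-2x'y'\Big)+\Big(\frac{x^2y'}{x'}+\frac{y^2x'}{y'}-2xy\Big).$$

Both brackets are nonnegative by the arithmetic–geometric mean inequality. Since $Q$ is continuous at $0$, it follows that $Q(0)\le\lim_{s\to\infty}Q(s)=1$.

Finally, let $P$ be the law of the random partition. The variational inequality for relative entropy gives

$$D(P\|U)\ge\mathbb E_P\ln\prod_c\sqrt{F_c}-\ln Q(0)\ge\frac12\sum_cD(B_c\|U).\qquad∎$$
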